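# A Short Convergence Proof for the Modified Dai-Liao and Li-Tang-Wei Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao, and Wei proved that every infinite sequence generated by their modified Dai-Liao or modified Li-Tang-Wei method satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We derive both results from one inequality for the ratio $\|d_k\|/\|g_k\|$. This ratio is at least one, yet it would tend to zero if the gradients stayed away from zero. No uniform bound on the directions and no lower bound on the steplengths is needed. For a continuously differentiable objective that is bounded below, the proof works with either of the two hypotheses alone. Under the Lipschitz hypothesis, it also bounds the smallest gradient norm after $N$ completed steps by $O(N^{-1/2})$.

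## 1. Introduction

This paper concerns the problem

$$\min\{f(x)\mid x\in\mathbf R^n\},\tag{1.1}$$

in which $f:\mathbf R^n\to\mathbf R$ is continuously differentiable and possibly nonconvex. Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient-type method moves along a direction $d_k$ with a steplength $\alpha_k>0$, and we use the notation

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k.\tag{1.2}$$

Zhang, Zhou, and Li [1, 2] added a third term to the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) directions so that $g_k^Td_k=-\|g_k\|^2$. Zhang, Xiao, and Wei [3] applied this device to the formulas of Dai and Liao [4] and of Li, Tang, and Wei [5]. The resulting algorithms are called MDL and MLTW. The main result of [3], stated there as Theorems 3.4 and 4.5, is that the sequences they generate satisfy $\liminf\|g_k\|=0$ under Assumptions 2.1 and 2.2 below.

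The proof in [3] follows the pattern of [1], and we know of no simpler earlier proof of this result. It shows that $s_k\to0$ and supposes that the gradients stay away from zero. It then bounds $\|d_k\|$ uniformly, using an upper bound on the gradients, an eventual contraction, and a geometric series. Finally it bounds $\alpha_k$ from below and separates two cases according to $\liminf\alpha_k$. For MLTW, it adds a mean value estimate of the modified secant vector and repeats these steps.

We keep the observation that $s_k\to0$ and replace the later stages, for both methods, by

$$1\le r_{k+1}\le\frac{3\|y_k\|}{(1-\sigma)\|g_k\|}\,r_k,\qquad r_k=\frac{\|d_k\|}{\|g_k\|},\tag{1.3}$$

where $\sigma\in(0,1)$ is a line search parameter. This recursion has no additive term, so it is immediately incompatible with $\|y_k\|/\|g_k\|\to0$.

The ratio $r_k$ is a classical tool. It equals $\sec\theta_k$, where $\theta_k$ is the angle between $d_k$ and $-g_k$. The closest earlier argument known to us is that of Powell [6]. For PRP with exact line searches, he used the inequality $\tan\theta_{k+1}\le(\|y_k\|/\|g_k\|)\sec\theta_k$ to prove convergence when $s_k\to0$. There the recursion keeps the angles away from $\pi/2$, and a further argument about the decrease of $f$ finishes the proof. Das Gupta et al. [7] also estimate $r_k$, for strongly convex functions and exact line searches. Estimates of three-term HS directions like the first step in (3.4) below are also familiar. They give a constant bound on $r_k$ when $f$ is uniformly convex or the denominator is regularized (see, e.g., [2, 8]). Our observation is that the HS denominator absorbs the additive term, after which the recursion alone finishes the proof.

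Section 2 recalls the assumptions and the algorithms. Sections 3 and 4 prove the convergence of MDL and MLTW. Section 5 records two by-products and comments on the line search. None of the proofs relies on a cited result.

## 2. Three-Term Methods with Secant Condition

The hypotheses of [3] are as follows. Put $\mathcal F=\{x\mid f(x)\le f(x_0)\}$.

*Assumption 2.1.* One has $\inf f>-\infty$, and $\mathcal F$ is bounded.

*Assumption 2.2.* There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighborhood of $\mathcal F$.

### 2.1. Search Directions

Fix $t\ge0$. Both methods take $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(u_k-ts_k)}{d_k^Tu_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^Tu_k}\,(u_k-ts_k),\qquad u_k=y_k+\mu_ks_k,\tag{2.1}$$

with $\mu_k\ge0$. The MDL direction [3, (3.3)] corresponds to $\mu_k=0$. The MLTW direction [3, (4.1)] corresponds to

$$\mu_k=\max\{\lambda_k,0\},\qquad\lambda_k=\frac{2[f(x_k)-f(x_{k+1})]+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2}.\tag{2.2}$$

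### 2.2. Line Search and Algorithm

The two methods use the same line search, so they can be stated together.

*Algorithm 2.3.*

*Step 1.* Choose $x_0\in\mathbf R^n$, $0<\delta<\sigma<1$, and $t\ge0$. Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

*Step 2.* Take $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2,\tag{2.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.4}$$

*Step 3.* Stop if $g_{k+1}=0$. Otherwise form $d_{k+1}$ from (2.1), increase $k$ by one, and return to Step 2.

If a stopping test is met, a stationary point has been found. As in [3], the convergence theorems concern an infinite generated sequence, so that $g_k\ne0$ and (2.3)-(2.4) hold for all $k$ (see Remark 5.3).

## 3. Convergence of the Modified Dai-Liao Method

We allow arbitrary $\mu_k\ge0$ in the following lemma, so that it serves both methods.

**Lemma 3.1.** *In Algorithm 2.3 with any $\mu_k\ge0$, suppose that $x_{k+1}$ has been generated and $g_{k+1}\ne0$. Then $d_{k+1}$ is well defined, and (1.3) holds.*

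*Proof.* The last two terms of (2.1) cancel in the inner product with $g_{k+1}$. Thus every direction that is defined, including $d_0$, satisfies

$$g_j^Td_j=-\|g_j\|^2,\tag{3.1}$$

and so $r_j\ge1$ by the Cauchy-Schwarz inequality. From $\mu_k\alpha_k\ge0$, (2.4), and (3.1),

$$d_k^Tu_k\ge d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0.\tag{3.2}$$

In particular, $d_{k+1}$ is defined. Since $s_k$ is a multiple of $d_k$, we have $(g_{k+1}^Ts_k)d_k=(g_{k+1}^Td_k)s_k$, and (2.1) reduces to

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{d_k^Tu_k}.\tag{3.3}$$

Take norms and divide by $\|g_{k+1}\|$. This gives

$$r_{k+1}\le1+\frac{2\|d_k\|\|y_k\|}{d_k^Ty_k}\le\frac{3\|d_k\|\|y_k\|}{d_k^Ty_k}\le\frac{3\|y_k\|}{(1-\sigma)\|g_k\|}\,r_k.\tag{3.4}$$

The first and last inequalities use (3.2), and the middle one uses $d_k^Ty_k\le\|d_k\|\|y_k\|$. □

**Theorem 3.2** ([3, Theorem 3.4]). *Under Assumptions 2.1 and 2.2, every infinite sequence generated by MDL satisfies*

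$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3.5}$$

*Proof.* By (2.3), the iterates lie in $\mathcal F$ and

$$\delta\sum_k\|s_k\|^2\le f(x_0)-\inf f<\infty.\tag{3.6}$$

Hence $\|y_k\|\le L\|s_k\|\to0$. If (3.5) failed, then $\|y_k\|/\|g_k\|\to0$, and (1.3) would give $r_{k+1}\le r_k/2$ for all large $k$. This is impossible because $r_k\ge1$. □

## 4. Convergence of the Modified Li-Tang-Wei Method

The second method requires no further estimate.

**Theorem 4.1** ([3, Theorem 4.5]). *Under Assumptions 2.1 and 2.2, every infinite sequence generated by MLTW satisfies (3.5).*

*Proof.* The numbers $\mu_k$ in (2.2) are nonnegative, so Lemma 3.1 applies. The proof of Theorem 3.2 uses no property of the algorithm other than (1.3) and (2.3), and it holds unchanged. □

The size of $\lambda_k$ is irrelevant because, by (3.3), it can only enlarge a positive denominator. For this reason the Lipschitz condition is used only at the iterates, and never on the segments between them, which may leave $\mathcal F$. Formula (3.3) also shows that, in exact arithmetic, neither method depends on $t$. The MDL direction is therefore the three-term HS direction of [2].

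## 5. Weaker Assumptions and an Iteration Bound

The proofs of the two theorems are complete. The same inequality gives two further statements, both of which cover MDL and MLTW.

**Corollary 5.1.** *Let $f$ be bounded below, and let $g$ be uniformly continuous on $\mathcal F$. Then every infinite sequence generated by Algorithm 2.3 with $\mu_k\ge0$ satisfies (3.5). In particular, for continuously differentiable $f$, Assumption 2.1 alone suffices. So does Assumption 2.2 together with $\inf f>-\infty$.*

*Proof.* Inequality (3.6) gives $s_k\to0$, and uniform continuity gives $y_k\to0$. The conclusion follows as in Theorem 3.2. Under Assumption 2.1 the set $\mathcal F$ is compact, so the continuous map $g$ is uniformly continuous on it. Assumption 2.2 implies uniform continuity directly. □

**Corollary 5.2.** *Let $f$ be bounded below, and let Assumption 2.2 hold. If Algorithm 2.3 with $\mu_k\ge0$ has generated $x_0,\dots,x_N$, where $N\ge1$, then*

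$$\min_{0\le k\le N}\|g_k\|\le\frac{3L}{1-\sigma}\sqrt{\frac{f(x_0)-\inf f}{\delta N}}.\tag{5.1}$$

*Proof.* Denote the minimum by $m$. We may assume that $m>0$. Multiply the inequalities (1.3) for $k=0,\dots,N-1$, and use $r_0=1$ and the arithmetic-geometric mean inequality:

$$1\le r_N^{1/N}\le\frac{3L}{(1-\sigma)m}\Bigl(\prod_{k=0}^{N-1}\|s_k\|\Bigr)^{1/N}\le\frac{3L}{(1-\sigma)m}\Bigl(\frac1N\sum_{k=0}^{N-1}\|s_k\|^2\Bigr)^{1/2}.\tag{5.2}$$

By (2.3), the last sum is at most $(f(x_0)-\inf f)/\delta$. □

*Remark 5.3.* Both here and in [3], it is a hypothesis that the algorithm generates the sequence. Assumptions 2.1 and 2.2 do not guarantee that Step 2 can be carried out. For example, let $n=1$, $f(x)=cx^2/2$ with $c>0$, and $x_0\ne0$. Condition (2.4) forces $|s_0|\ge(1-\sigma)|x_0|$, while (2.3) forces $\delta s_0^2\le cx_0^2/2$. Thus no admissible steplength exists if $c<2\delta(1-\sigma)^2$. The bound (5.1) counts completed iterations and does not estimate the work of the line search.
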